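# Sharp Generalization Bounds for Langevin Dynamics via the Spectrum of Gradient Incoherence

Claude

*Autonomous unpublished manuscript*

## Abstract

Negrea et al. (2019) bound the generalization error of Langevin dynamics by the incoherence of the training gradients, summed over all iterations. That sum is the trace of an $n\times n$ matrix $K$ determined by the training run. We ask how much better one can do with the whole spectrum of $K$, and answer up to absolute constants. The worst-case error is of order $\sqrt{k/n}$, where $k\ge1$ is the least number satisfying $\operatorname{tr}K(I+K)^{-1}\le k$ and $\log\det(I+K)\le k\log(en/k)$ in expectation. In polynomial regimes, the trace can therefore be replaced by the effective dimension, with no logarithmic factor. The upper bound holds for every bounded loss, with no assumption on convexity, smoothness, step sizes or mixing. The lower bound matches it for every spectrum of trace at least one.

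## 1 Introduction

Much of what is known about the generalization of noisy gradient methods comes from bounding the information that the weights carry about the data [2]. Pensia et al. [3] do this one iteration at a time. Negrea et al. [1] sharpen the analysis with a data-dependent prior that predicts each gradient from a subset of the examples. An iteration then costs only the *incoherence* of the gradients, meaning their disagreement across examples, in place of their squared norm.

This accounting never notices repetition. If the examples disagree in the same pattern for a million iterations, the bound is the same as if they had disagreed in a million different patterns. It is natural to ask: **does a disagreement that has already occurred have to be paid for again?**

To make the question precise, concatenate each example's centered gradients over the whole run, and let $K$ be the suitably scaled Gram matrix of these $n$ vectors. The bound of [1] for Langevin dynamics (LD) has order $\sqrt{\mathbb E\operatorname{tr}K/n}$. Repetition concentrates the trace in a few large eigenvalues. The question is how much a large eigenvalue $\lambda$ should cost.

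Kernel regression suggests two answers. With a fixed design, the cost is about $1$, which gives the effective dimension [12]. With an adaptive design, one usually pays $\log\lambda$, which gives the log-determinant [13], and this price can be necessary for confidence bounds [14]. Gradients along a non-convex trajectory are highly adaptive. Even so, we show that the cost is
$$1+\frac{\log\lambda}{\log(en/k)},$$
where $k$ is the total cost. For $k\le n^{0.99}$, an eigenvalue of size $n^{100}$ costs only a constant.

Later refinements of [1] and related bounds [4–7] accumulate gradient norms or differences over time. Haghifam et al. [6] let the prior learn from the trajectory which of two examples was used, but do not exploit linear dependence among different examples. Closest to our work are Dong et al. [8] and Wang and Mao [9], who take a log-determinant of a gradient covariance *at each step* and then sum over steps. Chen et al. [10] study an uncentered, continuous-time analogue of $K$, the loss path kernel, and their bound involves its trace. Time-independent bounds such as [11] concern the regularized diffusion with inverse temperature below order $n$, and are not comparable with ours.

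The proof borrows several ideas. The prior uses sample compression, partial colorings from discrepancy theory [15], and a known identity for determinantal sampling [16]. Proposition 2.2 is an adaptive analogue of smoothing inequalities for independent sums [17], proved with a decomposition in the style of Gundy [18]. The lower bound stores several counts in the digits of one number, a folklore device. Related reconstruction attacks appear in [19].

### 1.1 Contributions

- We bound the expected absolute generalization gap of LD by the spectrum of $K$, which involves training gradients only (Theorem 3.1).
- We deduce that the effective dimension alone suffices when it is at most $n^{1-\epsilon}$ and the trace is polynomial in $n$ (Corollary 3.2). The bound based on $I(W;S)$ cannot give this, even when evaluated exactly.
- We prove a matching lower bound for every spectrum of trace at least one (Theorem 3.3). None of the trace, the log-determinant and the effective dimension gives the right rate in general.
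- We construct one data-dependent prior that serves many subset sizes at once. Averaging over those sizes is what takes the bound below the log-determinant.

These results concern rates in expectation. The constants are large and have not been optimized.

### 1.2 Preliminaries

Let $S=(Z_1,\dots,Z_n)\sim\mathcal D^n$ on a standard Borel space, with $n\ge2$. The loss $\ell$ takes values in $[0,1]$, and has risk $R_{\mathcal D}$ and empirical risk $\hat R_S$. Training uses any differentiable surrogate loss $\tilde\ell$. All maps are measurable, and $C$ denotes an absolute constant that may change between occurrences.

Starting from $W_0\in\mathbb R^d$, independent of $S$, LD performs the updates
$$W_t=W_{t-1}-\eta_t\bar g_t+\sqrt{2\eta_t/\beta_t}\,\varepsilon_t,\qquad t=1,\dots,T.$$
Here $g_{t,i}=\nabla\tilde\ell(Z_i,W_{t-1})$ and $\bar g_t=\frac1n\sum_ig_{t,i}$. The $\varepsilon_t$ are independent standard Gaussians.

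**Definition 1.1 (Incoherence matrix).**
$$K_{ij}=\frac1{n^2}\sum_{t=1}^T\frac{\beta_t\eta_t}{2}\,\langle g_{t,i}-\bar g_t,\ g_{t,j}-\bar g_t\rangle .$$

If $\hat\Sigma_t$ is the empirical gradient covariance at step $t$, then $\operatorname{tr}K=\frac1{2n}\sum_t\beta_t\eta_t\operatorname{tr}\hat\Sigma_t$. Up to normalization, this is the sum in [1, Thm. 3.3].

For a positive semidefinite matrix $A$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, write
$$d_{\rm eff}(A)=\sum_j\frac{\lambda_j}{1+\lambda_j},\qquad \gamma(A)=\sum_j\log(1+\lambda_j),\qquad \operatorname{tail}_r(A)=\sum_{j>r}\lambda_j .$$
We have $d_{\rm eff}\le\gamma\le\operatorname{tr}$. Both $d_{\rm eff}$ and $\gamma$ are monotone in $A$. Both are also subadditive, by Rotfel'd's inequality [20].

**Definition 1.2 (Spectral complexity).** For a random $n\times n$ positive semidefinite matrix $A$, call $k\in[1,n]$ *admissible* if
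$$\mathbb E\,d_{\rm eff}(A)\le k\qquad\text{and}\qquad\mathbb E\,\gamma(A)\le k\log(en/k).$$
Let $k_*(A)$ be the least admissible value, or $n$ if there is none.

## 2 Methods

We work in a model that retains only the additive structure of the updates.

**Definition 2.1 (Gaussian sum process).** Let $S$, an arbitrary random element $Y_0$, and the variables $N_{t,i}\sim\mathcal N(0,I_d/n)$ be independent. Given $\mathbb R^d$-valued maps $\phi_t$, set
$$Y_t=\sum_{i=1}^n\big(\phi_t(Z_i;Y_{<t})+N_{t,i}\big),\qquad t=1,\dots,T.$$

The total noise at each step is standard Gaussian. We have divided it among the examples only for the analysis.

Write $Y=(Y_0,\dots,Y_T)$. Stacking over $t\ge1$ gives vectors $Y_{1:T}$, $N_i$ and $\phi^Y(z)=(\phi_t(z;Y_{<t}))_t$ in $\mathbb R^{dT}$. Let $\Phi$ be the matrix with columns $\Phi_i=\phi^Y(Z_i)$, and let $G=\Phi^\top\Phi$. The loss $\ell(z,Y)\in[0,1]$ may depend on the entire trajectory, and we put $\Delta=R_{\mathcal D}(Y)-\hat R_S(Y)$.

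### 2.1 A Generalization Bound for Each Subset Size

Suppose the examples with index above $m$ are disclosed, *together with their shares of the noise*. Let $p_m$ be the conditional density of $Z_m$, relative to $\mathcal D$, given $(Y,Z_{>m},N_{>m})$. Formula (3) in Appendix B specifies a version. Define
$$\psi_m=\mathbb E\int\min\{(p_m-1)^2,\ |p_m-1|\}\,d\mathcal D .$$

**Proposition 2.2 (Subset Bound).** For every $1\le m\le n$,
$$|\mathbb E\Delta|\le\sqrt{m\psi_m/n}+4\psi_m .$$

The proof is in Appendix B.1. The factor $m/n$ arises because the sample splits into about $n/m$ blocks of size $m$, whose posterior fluctuations are orthogonal however adaptively the maps $\phi_t$ are chosen.

### 2.2 A Data-Dependent Prior for All Subset Sizes

Fix $k$ admissible for $G$ and an integer $m_0$ with $k\le m_0<n$. Given $O\subseteq[n]$, let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{\Phi_i:i\in O\}$, and set $r_i=\Phi_i-\Pi\Phi_i$. The prior is the following joint law $P$.

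1. Draw $S$ and $Y_0$ as usual. Independently, draw $O$ with probability $\nu(O)=(k/n)^{|O|}(1+k/n)^{-n}$. Then draw $\zeta\sim\pi_O$. Under $\pi_O$, the coordinates in $O$ vanish, and the others are independently $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$.
2. Generate $Y_t\sim\mathcal N\big(\sum_i(1+\zeta_i)\phi_t(Z_i;Y_{<t}),\,I_d\big)$ for $t=1,\dots,T$.
3. For $m=n,n-1,\dots,m_0+1$, draw
$$N_m\sim\mathcal N\Big(\frac{Y_{1:T}-\hat s_m-\sum_{i>m}N_i}{m},\ \frac{m-1}{mn}I\Big),\qquad \hat s_m=\sum_{i=1}^n(1+\zeta_i)\Phi_i-\sum_{i\ge m}\zeta_ir_i. \tag{1}$$

An example with $\zeta_i=-1$ is held out: nothing depends on it before $N_i$ is drawn. The vector $\hat s_m$ forecasts $\sum_i\Phi_i$. In the proof, $O$ captures the large eigendirections, and $\zeta$ is chosen to make the forecast very accurate in those directions. That accuracy is paid for once and is then reused at every $m$.

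**Proposition 2.3 (Shared Budget).** For such $k$ and $m_0$,
$$\sum_{m=m_0+1}^n\psi_m\le612\,k\log(en/k).$$

The proof is in Appendix B.2.

### 2.3 Averaging over Subset Sizes

**Theorem 2.4 (Spectral Bound).** Every Gaussian sum process satisfies
$$\mathbb E|\Delta|\le C\sqrt{k_*(G)/n}.$$

*Proof.* Put $k=k_*(G)$ and $L=\log(en/k)$. Since $|\Delta|\le1$, we may assume $n/k\ge e^8$. Then $k$ is admissible.

Take $m_0=\lceil\sqrt{nk}\,\rceil$. Then
$$\sum_{m=m_0+1}^n\frac1m\ge\log\frac{n}{3\sqrt{nk}}\ge\frac L4 .$$
By Proposition 2.3, some $m>m_0$ satisfies $m\psi_m\le2448k$. For this $m$ we also have $\psi_m\le2448\sqrt{k/n}$. Proposition 2.2 now gives $|\mathbb E\Delta|\le C\sqrt{k_*(G)/n}$ for every Gaussian sum process.

To bound $\mathbb E|\Delta|$, append a step with $\phi_{T+1}(z;Y)=n^{-1/2}(R_{\mathcal D}(Y)-\ell(z,Y))e_1$. The first coordinate of $Y_{T+1}$ is $\sqrt n\Delta+X$, with $X$ standard Gaussian. If $s$ is its sign, then $|\Delta|\le s\Delta+2|X|/\sqrt n$.

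The quantity $s\Delta$ is the gap of the loss that equals $\ell$ when $s=1$ and $1-\ell$ otherwise. The new step adds to $G$ a positive semidefinite matrix of trace at most $1$. By Lemma A.1, this increases $k_*$ by at most a constant factor. Applying the bound on the mean to the extended process finishes the proof. ∎

## 3 Generalization Bounds for Specific Algorithms

### 3.1 Langevin Dynamics

**Theorem 3.1 (Spectral Bound for LD).**
$$\mathbb E\big|R_{\mathcal D}(W_T)-\hat R_S(W_T)\big|\le C\sqrt{k_*(K)/n}.$$

*Proof.* Let $k=k_*(K)$. We may assume $k\le n-1$, so that $k$ is admissible.

Take $Y_0=(W_0,Z_n)$ and
$$\phi_t(z;Y_{<t})=\tfrac1n\sqrt{\beta_t\eta_t/2}\,\big(\nabla\tilde\ell(z,W_{t-1})-g_{t,n}\big),\qquad Y_t=\sum_{i<n}\phi_t(Z_i;Y_{<t})-\varepsilon_t .$$
Then $W_t=W_{t-1}-\eta_tg_{t,n}-\sqrt{2\eta_t/\beta_t}\,Y_t$, so $W_t$ is a function of $Y_{\le t}$. This is a Gaussian sum process on $n-1$ examples.

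Let $v_1,\dots,v_n$ be the stacked, scaled and centered gradients, whose Gram matrix is $K$. We have $\sum_iv_i=0$ and $\Phi_i=v_i-v_n$. Hence $\Phi\Phi^\top=\sum_{i\le n}v_iv_i^\top+nv_nv_n^\top$, and
$$d_{\rm eff}(G)\le d_{\rm eff}(K)+1,\qquad\gamma(G)\le\gamma(K)+\log(1+nK_{nn}).$$
Exchangeability and concavity give
$$\mathbb E\log(1+nK_{nn})\le\mathbb E\log(1+\operatorname{tr}K)\le\mathbb E\gamma(K).$$
Thus $\mathbb Ed_{\rm eff}(G)\le2k$ and $\mathbb E\gamma(G)\le4k\log(e(n-1)/k)$.

Apply Lemma A.1 and Theorem 2.4. Restoring $Z_n$ to the empirical risk changes it by at most $1/n$. ∎

**Corollary 3.2 (Effective Dimension Suffices).** Fix $a,\epsilon>0$. Suppose $\mathbb E\operatorname{tr}K\le n^a$ and $\mathbb Ed_{\rm eff}(K)\le k$, where $1\le k\le n^{1-\epsilon}$. Then
$$\mathbb E\big|R_{\mathcal D}(W_T)-\hat R_S(W_T)\big|\le C_{a,\epsilon}\sqrt{k/n}.$$

*Proof.* For $x\ge0$ and $s>0$,
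$$\log(1+x)\le\big(1+\log(1+s)\big)\frac x{1+x}+\frac xs .$$
For $x\le s$, this follows from $(1+x)\log(1+x)\le x+x\log(1+s)$. For $x>s$, combine that inequality at $x=s$ with $\log(1+x)\le\log(1+s)+x/s$.

Taking $s=n^a$ gives $\mathbb E\gamma(K)\le k(3+a\log n)\le(3+a/\epsilon)k\log(en/k)$. Now use Lemma A.1 and Theorem 3.1. ∎

To state optimality, fix $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_1\ge\dots\ge\lambda_n\ge0$. Let $\mathcal P(\Lambda)$ consist of all LD problems on $n$ examples, with any dimension, distribution, losses and schedule, that satisfy
$$\mathbb E\operatorname{tail}_r(K)\le\operatorname{tail}_r(\Lambda)\qquad\text{for all }r\ge0 .$$
The constraint for $r=0$ bounds the total incoherence. The others bound what remains after the $r$ strongest patterns of disagreement are removed.

**Theorem 3.3 (Worst-Case Error for Each Spectrum).** If $\operatorname{tr}\Lambda\ge1$, then
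$$\frac1{90}\sqrt{\frac{k_*(\Lambda)}n}\ \le\ \sup_{\mathcal P(\Lambda)}\mathbb E\big[R_{\mathcal D}(W_T)-\hat R_S(W_T)\big]\ \le\ C\sqrt{\frac{k_*(\Lambda)}n}.$$

The proof is in Appendix B.3.

**Remark 3.4 (Comparison with stepwise bounds).** We have $k_*(K)\le\max\{1,\mathbb E\gamma(K)\}$, and subadditivity gives
$$\gamma(K)\le\sum_t\log\det\Big(I+\frac{\beta_t\eta_t}{2n}\hat\Sigma_t\Big)\le\operatorname{tr}K .$$
Down to the level $n^{-1/2}$, Theorem 3.1 therefore recovers both the trace bound and a stepwise log-determinant bound, up to constants. When $\mathbb E\operatorname{tr}K<1$, the bound of [1] on the mean gap is preferable. Bounds that use information other than the spectrum can also be smaller on particular problems.

### 3.2 Stochastic Gradient Langevin Dynamics

Give the examples i.i.d. inclusion patterns $(B_{t,i})_{t\le T}\in\{0,1\}^T$, independent of everything else, and replace $\bar g_t$ by $\frac1b\sum_iB_{t,i}g_{t,i}$. This covers Poisson minibatches, as well as cycling through batches to which the examples were assigned independently.

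Regard each pattern as part of its example. The algorithm is then a Gaussian sum process, and Theorem 2.4 holds with
$$G_{ij}=\frac1{b^2}\sum_t\frac{\beta_t\eta_t}2B_{t,i}B_{t,j}\langle g_{t,i},g_{t,j}\rangle .$$
Resampling small batches spreads out this spectrum, and the gain over the trace may then be slight. We claim optimality only for LD.

## 4 Analytic Examples

**Losses with few statistics.** Suppose $\tilde\ell(z,w)=\sum_{j\le r}f_j(z)h_j(w)$, with arbitrary non-convex $h_j$. Deep linear networks with squared loss have this form, with $r$ independent of width and depth. Then $K$ has rank at most $r$. For $r\le n^{1-\epsilon}$, Corollary 3.2 gives $O(\sqrt{r/n})$ as long as $\mathbb E\operatorname{tr}K$ is polynomial in $n$. The trace bound becomes vacuous once $\mathbb E\operatorname{tr}K$ exceeds a constant multiple of $n$.

**Separation from mutual information.** As a special case, take $Z\sim\mathcal N(0,I_d)$, $\tilde\ell=\frac12\|z-w\|^2$, $\eta_t=1$ and $\beta_t=2n^2$. Then $W_T=\frac1n\sum_iZ_i+\varepsilon_T/n$.

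A prior for $W_T$ that omits $j$ examples has expected KL divergence at least the corresponding conditional mutual information, which is $\frac d2\log(1+j)$. Every bound of the form $\sqrt{\mathbb E\,\mathrm{KL}/j}$ is therefore at least $\sqrt{d\log(1+n)/(2n)}$. This includes the bound based on $I(W_T;S)$.

For $d\le\sqrt n$ and polynomial $T$, Corollary 3.2 gives $O(\sqrt{d/n})$. In this Gaussian example, that rate can also be obtained by computing individual-sample information explicitly [4].

**Low-dimensional data.** Suppose $z\in[0,1]^p$ and $\|\nabla\tilde\ell(z,w)-\nabla\tilde\ell(z',w)\|\le\Gamma\|z-z'\|_\infty$ for all $w$. Put $\Theta=\frac{\Gamma^2}{2n}\sum_t\beta_t\eta_t$ and assume $\Theta\ge1$. Then $\operatorname{tr}K\le\Theta$. Rounding the examples to the centers of $h^p$ equal cubes shows that $\operatorname{tail}_{h^p}(K)\le\Theta h^{-2}$.

For $s\le\Theta$ choose $h=\lceil(\Theta/s)^{1/(p+2)}\rceil$, and for $s>\Theta$ use the trace. In both cases,
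$$\sum_j\min\{s,\lambda_j(K)\}\le(2^p+1)\,\Theta^{p/(p+2)}s^{2/(p+2)}.$$
By (2) in Appendix A, $\gamma(K)\le C_p\Theta^{p/(p+2)}$. Theorem 3.1 thus improves the rate $\sqrt{\Theta/n}$ to $O_p\big(\sqrt{\Theta^{p/(p+2)}/n}\big)$, regardless of the number of parameters.

## A Auxiliary Results

We use the Donsker–Varadhan inequality in the form $\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^f$, for bounded $f$. We also use the elementary identities
$$\sum_j\min\{s,\lambda_j(A)\}=\min_{r\ge0}\{rs+\operatorname{tail}_r(A)\},\qquad f(x)=\int_0^\infty\min\{s,x\}\,|f''(s)|\,ds. \tag{2}$$
The second holds for $f(x)=x/(1+x)$ and for $f(x)=\log(1+x)$.

**Lemma A.1 (Constant factors).** Let $a\ge1$ and $k\in[1,n]$. If $\mathbb Ed_{\rm eff}(A)\le ak$ and $\mathbb E\gamma(A)\le ak\log(en/k)$, then $k_*(A)\le C_ak$.

*Proof.* Choose $c\ge a$ with $c\ge a(1+\log c)$. If $ck>n$, then $k_*(A)\le ck$ trivially. Otherwise $\log(en/k)\le(1+\log c)\log(en/(ck))$, so $ck$ is admissible. ∎

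**Lemma A.2 (Determinantal sampling; see [16]).** Fix $\Phi$, and draw $O$ with probability $\mu(O)=\det G_O/\det(I+G)$, where $G_O$ is the principal submatrix. Then
$$\mathbb E_\mu|O|=\mathbb E_\mu\sum_i\|r_i\|^2=d_{\rm eff}(G).$$

*Proof.* Differentiating $\sum_Ox^{|O|}\det G_O=\det(I+xG)$ at $x=1$ gives $\mathbb E_\mu|O|=d_{\rm eff}(G)$.

For $i\in O$ we have $r_i=0$, and for $i\notin O$ we have $\|r_i\|^2\det G_O=\det G_{O\cup\{i\}}$. Summing over $O$ and $i\notin O$ counts each set $O'$ exactly $|O'|$ times. ∎

**Lemma A.3 (Partial coloring).** Let $\pi$ have independent coordinates equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. For $A\succeq0$, the law $\rho(\zeta)\propto\pi(\zeta)e^{-\zeta^\top A\zeta}$ is symmetric under $\zeta\mapsto-\zeta$ and satisfies
$$\mathrm{KL}(\rho\|\pi)+\mathbb E_\rho\,\zeta^\top A\zeta\le\gamma(A).$$

*Proof.* Symmetry is clear. The law $\rho$ minimizes the left side, so it suffices to find one law that satisfies the inequality.

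Let $\sigma$ be a uniform sign vector, and let $X$ equal $A^{1/2}\sigma$ plus independent standard Gaussian noise. Let $\sigma'$ be a conditionally independent copy of $\sigma$ given $X$, and take $\zeta=(\sigma-\sigma')/2$.

Independent sign vectors would produce the law $\pi$. By data processing and the Gaussian maximum-entropy bound, the KL term is at most
$$I(\sigma;\sigma')\le I(\sigma;X)\le\tfrac12\gamma(A).$$
Comparing the conditional mean with a linear estimator gives
$$\mathbb E\,\zeta^\top A\zeta=\tfrac12\mathbb E\|A^{1/2}(\sigma-\mathbb E[\sigma|X])\|^2\le\tfrac12\mathbb E\|A^{1/2}\sigma-A(I+A)^{-1}X\|^2=\tfrac12d_{\rm eff}(A).$$
Add the two bounds and use $d_{\rm eff}\le\gamma$. ∎

**Lemma A.4 (Martingales that move in turn).** Let $F(x)=(x-1)^2$ on $[0,2]$ and $F(x)=2x-3$ for $x>2$. Let $M^1,\dots,M^B$ be nonnegative martingales of finite length in a common filtration, each starting at $1$. Suppose they move on disjoint deterministic sets of steps. With $a=\frac1B\sum_j\mathbb EF(M^j_{\rm end})$,
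$$\mathbb E\Big|\frac1B\sum_j(M^j_{\rm end}-1)\Big|\le\sqrt{a/B}+4a .$$

*Proof.* Consider one martingale $M$, with increments $D_s$. Let $\tau$ be the first step at which $M_s>2$, with $\tau=\infty$ if there is none. Write $\mathbb E_{s-1}$ for conditional expectation given the past, and set
$$U=\sum_s\big(D_s1_{s<\tau}-\mathbb E_{s-1}[D_s1_{s<\tau}]\big).$$
The function $F$ is convex, has bounded derivative, and is quadratic on $[0,2]$. Hence
$$F(M_s)-F(M_{s-1})-F'(M_{s-1})D_s\ge D_s^21_{s<\tau}.$$
Summing and taking expectations gives $\mathbb EU^2\le\mathbb EF(M_{\rm end})$.

Since $\mathbb E_{s-1}[D_s1_{s\le\tau}]=0$,
$$M_{\rm end}-1-U=(M_{\rm end}-M_{\tau-1})1_{\tau<\infty}-\sum_s\mathbb E_{s-1}[D_s1_{s=\tau}].$$
On $\{\tau<\infty\}$ we have $D_\tau>0$ and $M_\tau\le2F(M_\tau)$. By optional stopping,
$$\mathbb E|M_{\rm end}-1-U|\le\mathbb E[(M_{\rm end}+M_{\tau-1}+D_\tau)1_{\tau<\infty}]=2\mathbb E[M_\tau1_{\tau<\infty}]\le4\mathbb EF(M_{\rm end}).$$

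Finally, $U^1,\dots,U^B$ are sums of martingale differences over disjoint sets of steps. They are therefore orthogonal, and $\mathbb E|\frac1B\sum_jU^j|\le\sqrt{a/B}$. ∎

## B Proofs of Results

### B.1 Proof of Proposition 2.2

*The posterior factorizes.* Partition $[n]$ into blocks $I_j$, and put
$$V_{t,j}=\sum_{i\in I_j}\big(\phi_t(Z_i;Y_{<t})+N_{t,i}\big).$$
Reveal $Y_0$, and then the $V_{t,j}$ in lexicographic order of $(t,j)$.

When $V_{t,j}$ is revealed, $Y_{<t}$ is already known. Given $S$ and the past, $V_{t,j}$ has a positive Gaussian density that depends on $S$ only through block $j$. By Bayes' rule, the posterior of $S$ is always a product over blocks, and its $j$th factor changes only at the steps $(t,j)$. With $V_j=(V_{t,j})_t$, the final $j$th factor is proportional to
$$\exp\Big(-\frac n{2|I_j|}\Big\|V_j-\sum_{i\in I_j}\phi^Y(z_i)\Big\|^2\Big)\prod_{i\in I_j}\mathcal D(dz_i). \tag{3}$$

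Apply this first to the partition $[m],\{m+1\},\dots,\{n\}$. The revealed variables together with $Z_{>m}$ generate the same $\sigma$-field as $(Y,Z_{>m},N_{>m})$. The blocks are conditionally independent, so $p_m$ is the one-coordinate marginal density of (3), with $I_1=[m]$ and
$$V_1=Y_{1:T}-\sum_{i>m}(\Phi_i+N_i).$$

*Averaging over blocks.* Now use $B=\lfloor n/m\rfloor\ge n/(2m)$ consecutive blocks of size $m$, with one further block for any remainder. Let $M^j_s(z)$ be the posterior density of $Z_{jm}$ at $z$ after $s$ steps.

For fixed $z$, this is the likelihood ratio of the revealed variables under $Z_{jm}=z$ against their marginal law. It is thus a martingale, and $M^1(z),\dots,M^B(z)$ satisfy the hypotheses of Lemma A.4. By (3), $M^1_{\rm end}=p_m$.

Permuting the pairs $(Z_i,N_i)$ preserves their law and leaves $Y$ unchanged. Since $F(x)\le2\min\{(x-1)^2,|x-1|\}$, it follows that
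$$\mathbb E\int F(M^j_{\rm end})\,d\mathcal D\le2\psi_m\qquad\text{for every }j\le B.$$
By the same symmetry, $\mathbb E\ell(Z_i,Y)$ does not depend on $i$. Therefore
$$\mathbb E\Delta=-\mathbb E\int\Big(\ell(z,Y)-\frac12\Big)\frac1B\sum_{j=1}^B\big(M^j_{\rm end}(z)-1\big)\,\mathcal D(dz).$$
Lemma A.4 and Jensen's inequality give
$$|\mathbb E\Delta|\le\tfrac12\big(\sqrt{2\psi_m/B}+8\psi_m\big)\le\sqrt{m\psi_m/n}+4\psi_m.\qquad∎$$

### B.2 Proof of Proposition 2.3

Sums over $m$ run over $m_0<m\le n$. Put $\Psi=\sum_m\psi_m$ and $L=\log(en/k)$. Note that $\Psi\le2n$ is finite and that $1+\log(n/m_0)\le L$.

*Step 1: choosing $O$ and $\zeta$ after the run.* The forecast error in (1) is
$$\delta_m=\hat s_m-\sum_i\Phi_i=\Pi\Phi\zeta+\sum_{i<m}\zeta_ir_i .$$
Define a positive semidefinite matrix $A$, which depends on $(S,Y,O)$, by
$$\zeta^\top A\zeta=\frac12\|\Phi\zeta\|^2+\sum_m\frac{n}{2m(m-1)}\|\delta_m\|^2\qquad(\zeta\in\mathbb R^n).$$

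Extend the true law of the process to a law $Q$ as follows. Given $(S,Y,N)$, draw $O\sim\mu$ as in Lemma A.2. Then draw $\zeta\sim\rho$, where $\rho(\zeta)\propto\pi_O(\zeta)e^{-\zeta^\top A\zeta}$. Both draws depend on the run only through $(S,Y)$. Unmarked expectations below are under $Q$.

The $r_i$ are orthogonal to the range of $\Pi$, and the sums over $m$ telescope. Consequently $A=A_1+A_2$, where
$$A_1=\frac n{2m_0}\Phi^\top\Pi\Phi,\qquad A_2\succeq0,\qquad (A_2)_{ii}=\frac{n\|r_i\|^2}{2\max\{i,m_0\}} .$$
The matrix $\Phi^\top\Pi\Phi\preceq G$ has rank at most $|O|$, so
$$\gamma(A_1)\le\gamma(G)+|O|\log(n/m_0).$$
By Lemma A.2 and exchangeability, $\mathbb E|O|\le k$ and $\mathbb E\|r_i\|^2\le k/n$. Hence $\mathbb E\gamma(A_1)\le2kL$ and $\mathbb E\operatorname{tr}A_2\le kL/2$.

Apply Lemma A.3 to the principal submatrix of $A$ on the complement of $O$. By interlacing, its $\gamma$ is at most $\gamma(A)\le\gamma(A_1)+\operatorname{tr}A_2$. This yields
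$$\mathbb E\,\mathrm{KL}(\rho\|\pi_O)+\mathbb E\,\zeta^\top A\zeta\le\tfrac52kL . \tag{4}$$

*Step 2: divergence from the prior.* Compare $Q$ and $P$ as laws of $(S,Y,O,\zeta,N_{>m_0})$. Under $Q$, the total noise
$$\bar N=\sum_iN_i=Y_{1:T}-\sum_i\Phi_i$$
is standard Gaussian. The variables $(S,Y)$ and $(S,Y_0,\bar N)$ determine each other.

Given $(S,Y,O,\zeta,N_{>m})$, the variable $N_m$ is therefore one of $m$ i.i.d. Gaussians conditioned on their sum. Its law is (1) with $\hat s_m$ replaced by $\sum_i\Phi_i$. Its KL divergence from (1) equals $\frac n{2m(m-1)}\|\delta_m\|^2$.

For $(S,Y,O,\zeta)$, the log density ratio of $Q$ to $P$ is
$$\log\frac{\mu(O)}{\nu(O)}+\log\frac{\rho(\zeta)}{\pi_O(\zeta)}+\frac12\|\Phi\zeta\|^2-\langle\bar N,\Phi\zeta\rangle .$$
The last term is integrable by (4) and Cauchy–Schwarz. It has mean zero given $(S,Y,O)$, because $\rho$ is symmetric. Also, $\mu(O)\le1$ and $\log(1/\nu(O))\le|O|\log(n/k)+k$. The chain rule and (4) give
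$$\mathrm{KL}(Q\|P)\le kL+\mathbb E\,\mathrm{KL}(\rho\|\pi_O)+\mathbb E\,\zeta^\top A\zeta\le\tfrac72kL . \tag{5}$$

*Step 3: testing the held-out examples.* Regard $p_m$ as the fixed function of $(z,Y,Z_{>m},N_{>m})$ given by (3). Define
$$u_m=\min\{p_m-1,1\},\qquad h_m=u_m(Z_m)-\int u_m\,d\mathcal D,\qquad v_m=\int u_m^2\,d\mathcal D .$$
Then $|h_m|\le2$, and
$$(p_m-1)u_m=u_m^2+(p_m-2)_+=\min\{(p_m-1)^2,|p_m-1|\}.$$
It follows that
$$\mathbb Eh_m=\psi_m,\qquad\mathbb Ev_m\le\psi_m,\qquad\mathbb Eh_m^2\le2\mathbb Ev_m+4\mathbb E\!\int(p_m-2)_+\,d\mathcal D\le4\psi_m, \tag{6}$$
where the third bound uses $p_m\le2+(p_m-2)_+$.

Let $f_m=h_m/16-v_m/256$. Since $e^x\le1+x+x^2$ for $|x|\le1$, integrating $e^{f_m}$ over $Z_m\sim\mathcal D$, with its other arguments fixed, gives at most $1$.

Let $H=\{m>m_0:\zeta_m=-1\}$, which is disjoint from $O$. We claim that
$$\mathbb E_P\exp\sum_{m\in H}f_m\le1 .$$
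To see this, fix $(O,\zeta,Y_0)$ and write the expectation as an integral against $\mathcal D^n$ and Lebesgue measure. For $m=m_0+1,\dots,n$ in turn, integrate out $N_m$ and then, if $m\in H$, integrate out $Z_m$.

When its turn comes, $N_m$ appears only in its own density. After that, for $m\in H$, the variable $Z_m$ appears only in $e^{f_m}$. Indeed, it has weight zero in the density of $Y$, and it enters neither $\hat s_{m'}$ nor $f_{m'}$ for $m'>m$. Each integration thus contributes a factor of at most $1$, and the remaining density integrates to $1$. This proves the claim.

The Donsker–Varadhan inequality, with (5) and (6), now gives
$$\mathbb E\sum_{m\in H}h_m\le56kL+\Psi/16 . \tag{7}$$

*Step 4: passing to all examples.* Condition on everything except $\zeta$. Under $\pi_O$, the indicators $1_{m\in H}$ for $m\notin O$ are independent with mean $\frac14$. Hoeffding's lemma gives
$$\log\mathbb E_{\pi_O}\exp\Big(\frac18\sum_{m\notin O}h_m\big(\tfrac14-1_{m\in H}\big)\Big)\le\frac1{512}\sum_mh_m^2 .$$
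Change measure to $\rho$ by Donsker–Varadhan, take expectations, and use (4) and (6):
$$\mathbb E\sum_{m\notin O}h_m\big(\tfrac14-1_{m\in H}\big)\le20kL+\Psi/16 . \tag{8}$$
Finally, $\frac14\mathbb E\sum_{m\in O}h_m\le k/2$. Adding this to (7) and (8) gives
$$\Psi/4\le76kL+k/2+\Psi/8,$$
so $\Psi\le612kL$. ∎

### B.3 Proof of Theorem 3.3

*Upper bound.* For a problem in $\mathcal P(\Lambda)$, the identities (2) imply $\mathbb Ed_{\rm eff}(K)\le d_{\rm eff}(\Lambda)$ and $\mathbb E\gamma(K)\le\gamma(\Lambda)$. Hence $k_*(K)\le k_*(\Lambda)$, and Theorem 3.1 applies.

*A family of problems.* Choose positive integers $D_1,\dots,D_d$ with sum $q\le n$, and let $M=\lceil2\pi\sqrt{n/q}\,\rceil$. An example is $z=(j,l,s)$. The pair $(j,l)$ is uniform over the $q$ choices with $0\le l<D_j$, and $s$ is an independent uniform sign. Set
$$x(z)=\sqrt{q/n}\;sM^le_j,\qquad\tilde\ell(z,w)=-n\langle w,x(z)\rangle .$$
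Take $T=1$, $W_0=0$, $\eta_1=1$ and $\beta_1=2$. The output is $W=\sum_ix(Z_i)+\varepsilon_1$.

The matrix $K$ is the centered Gram matrix of the $x(Z_i)$. Its eigenvalues are dominated by those of $\sum_ix(Z_i)x(Z_i)^\top$. The latter matrix is diagonal, and its $j$th entry has mean $\sum_{l<D_j}M^{2l}\le(2M^2)^{D_j-1}$. Therefore
$$\mathbb E\operatorname{tail}_r(K)\le\sum_{r<j\le d}(2M^2)^{D_j-1}. \tag{9}$$

Let $\omega=2\pi/M\le\sqrt{q/n}$ and $\theta_l=\omega M^{-l}\sqrt{n/q}\le1$. Use the loss
$$\ell((j,l,s),w)=\tfrac12-\tfrac s2\sin(\theta_lw_j),$$
whose risk is identically $\frac12$.

Given $Z_1=(j,l,s)$, the variable $\theta_l\langle W,e_j\rangle$ equals $s\omega$ plus a sum of independent symmetric terms. Hence
$$\mathbb E\big[s\sin(\theta_l\langle W,e_j\rangle)\mid Z_1\big]=\sin(\omega)\,e^{-\theta_l^2/2}\chi^{n-1},\qquad\chi=1-\frac1q\sum_{l'<D_j}\big(1-\cos(\omega M^{l'-l})\big).$$
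The terms with $l'>l$ vanish, since $\omega M=2\pi$ and $M$ is an integer. The remaining terms sum to at most $\omega^2$. Thus $\chi\ge1-1/n$ and $\chi^{n-1}\ge1/e$.

As $\sin\omega\ge\frac12\sqrt{q/n}$, we obtain
$$\mathbb E[R_{\mathcal D}(W)-\hat R_S(W)]\ge\tfrac14e^{-3/2}\sqrt{q/n}\ge\tfrac1{20}\sqrt{q/n}. \tag{10}$$

*Fitting the spectrum.* Let $k=k_*(\Lambda)$ and $L=\log(en/k)$. Let $\kappa=\sum_j\min\{1,\lambda_j\}$, which is at least $1$ because $\operatorname{tr}\Lambda\ge1$. By (10), it suffices to find a member of the family that lies in $\mathcal P(\Lambda)$ and has $q\ge k/20$.

If $\kappa\ge k/2$, take $q=\lfloor\kappa\rfloor\ge k/4$ and all $D_j=1$. The right side of (9) is $(q-r)_+$. This is at most $\operatorname{tail}_r(\Lambda)$, since $\kappa\le r+\operatorname{tail}_r(\Lambda)$.

If $\kappa<k/2$, then $k>1$ and $d_{\rm eff}(\Lambda)<k$. The definition of $k_*$ then forces $\gamma(\Lambda)\ge kL$. Since $\log(1+x)\le\min\{1,x\}+\max\{0,\log x\}$,
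$$\sum_{\lambda_j\ge1}\log\lambda_j\ge kL/2 .$$
Take $q=\lceil k/20\rceil$. Then $2M^2\le107n/q$, so $\log(2M^2)\le8L$. For each $\lambda_j\ge1$, put
$$c_j=1+\Big\lfloor\frac{\log\lambda_j}{\log(2M^2)}\Big\rfloor .$$
The sum of the $c_j$ is an integer and is at least $k/16$, so it is at least $q$. We can therefore choose $1\le D_j\le c_j$ on an initial segment of indices, with $\sum_jD_j=q$. Then $(2M^2)^{D_j-1}\le\lambda_j$, and (9) places the problem in $\mathcal P(\Lambda)$. ∎
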